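# Exact Solution of the Domination Problem in Convex Quadratic Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let concave quadratic criteria be maximized on a polyhedron, with rational data and a nonempty efficient set. We construct a continuous retraction of the feasible set onto the efficient set which worsens no criterion and takes rational points to rational points. It is evaluated at rational points exactly, in polynomial time, with the number of criteria being part of the input. Hence every rational feasible point is dominated by a rational efficient point which can be found in polynomial time, and any two rational efficient points are joined by an efficient compromise arc which can be evaluated in the same way. No strict concavity or constraint qualification is needed. Continuity cannot be improved to Hölder continuity with a universal exponent.

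**Key words:** Benson's method, Diophantine approximation, Domination problem, Multicriteria optimization, Polynomial time, Quadratic functions

## 1. Introduction

We consider the Convex Quadratic Multicriteria Optimization Problem

$$\mathrm{QMP}:\ \max\{f(x)\mid x\in X\},$$

where $X\subset\mathbb R^n$ is a polyhedron and the components of $f=(f_1,\dots,f_q)^T$ are concave quadratic functions. A decision maker (DM) who holds a feasible point $x$ will ask for an efficient point which is no worse in any criterion. This is the *Domination Problem* for the least outcome value $v=f(x)$. Two DMs who favor different efficient points $x^0,x^1$ will ask for an *efficient compromise arc*, i.e., a continuous path of efficient points $x(t)$ from $x^0$ to $x^1$ with

$$f(x(t))\ge(1-t)f(x^0)+tf(x^1),\qquad t\in[0,1].$$

The standard approach is Benson's method [4], which maximizes a weighted sum of the criteria subject to $f\ge v$. For linear criteria this is a linear program. For one quadratic criterion it is solved exactly in polynomial time by the theorem of Kozlov, Tarasov and Khachiyan [15]. For the general QMP, Hirschberger [13] derived compromise arcs from the stability of the Domination Problem, and showed that the necessary tie-breaking takes polynomial time. However, the tie-breaking starts from an exact solution of Benson's quadratically constrained problem, and this solution can have algebraic degree $2^n$ (Example 7.1).

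Other methods do not give exact solutions in polynomial time either. Interior point methods [8] approximate the efficient set. A weighted sum with positive rational weights yields a rational efficient point, but this point need not dominate $x$. The same difficulty affects parametrizations of the efficient set by weights [1, 10]. For strictly concave criteria, one Newton-type step reaches an efficient point [6], but the step is itself a quadratically constrained problem. On the topological side, Peleg [18] proved that a closed efficient set of a closed convex set is a retract of a convex set, and Bank et al. [2] give general continuity theorems for parametric convex programs. These results concern neither rationality nor running time.

We show that exactness, polynomial time and continuity can be had together. For rational data and a nonempty efficient set, there is a continuous retraction $R$ of $X$ onto the efficient set with $f\circ R\ge f$, such that $R(x)$ is rational and computable in polynomial time for every rational $x$ (Theorem 5.2). To our knowledge, this extension of [15] to arbitrarily many criteria is new even without continuity. It gives exact compromise arcs, and compromises among any number of DMs. The algorithm uses the ellipsoid method and lattice basis reduction, and we make no claim about its practical speed.

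Several ingredients are classical. Criteria which cannot be improved are handled through their directions of constancy, as in Ben-Israel, Ben-Tal and Charnes [3]. Rounding an objective by simultaneous Diophantine approximation is due to Frank and Tardos [9]. We also use an exchange argument from proximity theory [7, 11], and partitions of unity as in selection theory [17].

We first detect the improvable criteria by continuous functions (Section 3). Next we round approximate solutions continuously to efficient points (Section 4), and we join these roundings across the places where the set of improvable criteria changes (Section 5). Section 6 returns to Benson's method, and Section 7 shows the limits of the result.

## 2. Preliminaries

### 2.1. NOTATION

The norm $\|\cdot\|$ is Euclidean, $s_+:=\max\{s,0\}$, and inequalities between vectors hold componentwise. For a rational vector $\xi$, we write $\langle\xi\rangle$ for its binary encoding length and $\operatorname{den}\xi$ for the least common denominator of its entries. Let

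$$X=\{x\in\mathbb R^n\mid Ax\le b\}\neq\emptyset,\qquad f_i(x)=x^TC_ix+c_i^Tx,$$

with $C_i$ symmetric and negative semidefinite. Additive constants and positive factors in the criteria are irrelevant, so we take all data to be integral. Their encoding length is $L\ge n,q$.

The letter $K$ stands for a number $2^{p(L)}$, where $p$ is a polynomial which does not depend on the instance but may change between occurrences.

DEFINITION 2.1. A mapping associated with the QMP is *exactly computable* iff its value at each rational argument $\xi$ is rational and is found in time polynomial in $L+\langle\xi\rangle$ by one deterministic Turing machine, common to all instances.

### 2.2. MULTICRITERIA OPTIMIZATION

We say that $y\in X$ *dominates* $x\in X$ iff $f(y)\ge f(x)$, equality being allowed. The set of *improvable criteria* at $x$ is

$$I(x):=\{i\mid f_i(y)>f_i(x)\text{ for some }y\text{ dominating }x\}.$$

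The efficient set is $E_f(X):=\{x\in X\mid I(x)=\emptyset\}$. It contains every maximizer of a weighted sum with positive weights. With $Q_i(d):=-d^TC_id\ge0$, we have

$$f_i(x+d)=f_i(x)+(2C_ix+c_i)^Td-Q_i(d),\qquad \|C_id\|^2\le KQ_i(d).\tag{1}$$

For $I\subset\{1,\dots,q\}$ and $x\in X$, define the *slice*

$$S_I(x):=\{y\in X\mid C_iy=C_ix,\ c_i^Ty=c_i^Tx\text{ for all }i\notin I\}.$$

This polyhedron contains $x$ and increases with $I$. By (1), the criteria outside $I$ are constant on it.

### 2.3. COMPUTATIONAL TOOLS

We use the following known results.

(T1) Let $M$ be an integral matrix of encoding length polynomial in $L$. If $My\le\beta$ is solvable, with $\beta$ real, then every $x$ lies within $K\|(Mx-\beta)_+\|$ of a solution (Hoffman [14]). The cone $\{e\mid Me\le0\}$ is generated by integral vectors of norm at most $K$ (cf. [19, Chapter 10]).

(T2) A solvable rational convex quadratic program with linear constraints has a rational optimal solution, which can be found in polynomial time [15].

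(T3) Let a convex function on $\mathbb R^n$ be evaluable in polynomial time, with a given Lipschitz bound near a rational polytope. A rational point of the polytope which is optimal up to a rational error $\eta>0$ can be found in time polynomial in the encoding length of these data and of $\eta$. This is [12, Theorem 4.3.13], applied in the affine hull of the polytope and followed by a projection onto the polytope.

(T4) Given $\alpha\in\mathbb Q^s$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $a\in\mathbb Z^s$ and an integer $D$ with $1\le D\le2^{s^2}\varepsilon^{-s}$ and $\|D\alpha-a\|_\infty\le\varepsilon$ [16].

We fix deterministic versions of these algorithms. Their outputs need not be continuous in their inputs. We therefore run them at grid points and interpolate, using the standard triangulation of the cubical grid.

LEMMA 2.1. *Let $\Omega\subset\mathbb R^N$ be a rational polytope of encoding length polynomial in $L$, and let $\pi$ be a polynomial with nonnegative integer coefficients. There are nodes $\nu$, each with a level $k=k(\nu)\in\{0,1,\dots\}$, a rational position $\xi^\nu\in\Omega$ and a continuous weight $\omega_\nu:\Omega\times(0,1]\to[0,1]$, such that:*

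(i) *Each level has finitely many nodes, $\langle\xi^\nu\rangle$ is polynomial in $L+k$, and $\sum_\nu\omega_\nu=1$.*

(ii) *If $\omega_\nu(\xi,h)>0$, then $h/2<2^{-k}<2h$ and $\|\xi^\nu-\xi\|\le2^{-\pi(L,k)}$.*

(iii) *At most $2N+2$ weights are positive at $(\xi,h)$. For rational $(\xi,h)$, these weights and their nodes can be found in polynomial time, and the weights are integer multiples of $1/(\operatorname{den}\xi\cdot\operatorname{den}h)$.*

*Proof.* Let $\beta_k(h)$ be $1$ at $h=2^{-k}$, be $0$ at the other points $2^{-j}$, and be linear in between. Put $m_k:=N2^{\pi(L,k)}$. For $p\in\mathbb Z^N$, let $\alpha_{k,p}(\xi)$ be the length of the interval

$$\{\theta\in[0,1)\mid\lfloor m_k\xi_j+\theta\rfloor=p_j,\ j=1,\dots,N\}.$$

These lengths are continuous in $\xi$ and sum to $1$ over $p$. At most $N+1$ of them are positive, and they are found by sorting the fractional parts of the $m_k\xi_j$. A positive length implies $\|p-m_k\xi\|_\infty\le1$.

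Take as nodes the pairs $\nu=(k,p)$ for which $\alpha_{k,p}$ does not vanish identically on $\Omega$. Put $\omega_\nu(\xi,h):=\beta_k(h)\alpha_{k,p}(\xi)$, and let $\xi^\nu$ be the projection of $p/m_k$ onto $\Omega$. The projection is computed by (T2) and does not increase the distance to $\xi$. All assertions follow. □

We call $2^{-\pi(L,k)}$ the *mesh*, and a node with positive weight *active*. By (i) and (ii), sums over the nodes are locally finite.

## 3. Detection of the Improvable Criteria

Up to and including Theorem 5.1, $X$ is bounded. We fix an integer $G\le K$ with $|f_i|\le G-1$ on $X$ for all $i$. Define the *margin*

$$\mu_I(x,v):=\max_{y\in S_I(x)}\ \min_{i\in I}\,(f_i(y)-v_i),\qquad\mu_I(x):=\mu_I(x,f(x)),$$

with $\mu_\emptyset:=+\infty$.

LEMMA 3.1. *Let $x\in X$.*

(i) *The mapping $S_I$ is $K$-Lipschitz in the Hausdorff metric. For $I\ne\emptyset$, the margin $\mu_I$ is $K$-Lipschitz in $(x,v)$ and concave in $v$.*

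(ii) *Every point dominating $x$ lies in $S_{I(x)}(x)$.*

(iii) *We have $\mu_{I(x)}(x)>0$. If $x$ is rational, then $\mu_{I(x)}(x)\ge2^{-p(L+\langle x\rangle)}$ for a fixed polynomial $p$.*

*Proof.* (i) All slices are nonempty, so (T1) applies. Moreover, $f$ is concave and $K$-Lipschitz on $X$.

(ii) If $x+d$ dominates $x$, so does every point of $[x,x+d]$. Hence $f_i$ is constant on this segment for $i\notin I(x)$. By (1), $Q_i(d)=0$, so $C_id=0$ and $c_i^Td=0$.

(iii) Let $I:=I(x)\ne\emptyset$. Averaging suitable dominating points gives a point of $S_I(x)$ which strictly improves all criteria in $I$. By (1), the linear program

$$\max\{s\mid s\le1,\ y\in S_I(x),\ \nabla f_i(x)^T(y-x)\ge s\text{ for }i\in I\}$$

has an optimal solution $(s,y)$ with $s>0$. For rational $x$, the value $s$ has polynomial encoding length. Fix $K$ with $Q_i(y-x)\le K$ for all $i$, and put $t:=s/(2K)$. At $x+t(y-x)$, each criterion in $I$ gains at least $ts-t^2K=s^2/(4K)$. □

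LEMMA 3.2. *Given rational $x\in X$ and $\eta>0$, one can find in polynomial time a set $J$ which satisfies $\mu_J(x)\ge\eta/(2q)$ and contains every $I$ with $\mu_I(x)\ge\eta$.*

*Proof.* Start with $J=\{1,\dots,q\}$. For each $i\in J$, use (T3) to find $y^i\in S_J(x)$ which maximizes

$$\psi_i(y):=\min\Big\{f_i(y)-f_i(x)-\eta,\ \min_{j\in J}(f_j(y)-f_j(x))\Big\}$$

up to the error $\eta/(2q)$.

Suppose $\psi_i(y^i)<-\eta/(2q)$ for some $i$. Then $\psi_i<0$ on $S_J(x)$. So $i$ belongs to no $I\subset J$ with $\mu_I(x)\ge\eta$, because a point attaining that margin would have $\psi_i\ge0$. Delete $i$ from $J$ and repeat.

When no deletion is possible, either $J=\emptyset$, or the mean of the $y^i$ improves each criterion in $J$ by at least $\eta/|J|-\eta/(2q)\ge\eta/(2q)$. □

PROPOSITION 3.1. *There are continuous, exactly computable functions $\gamma_1,\dots,\gamma_q:X\to[0,1]$ such that for all $x\in X$:*

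(i) *$\gamma_i(x)>0$ iff $i\in I(x)$.*

(ii) *For each $t>0$, the set $I=\{i\mid\gamma_i(x)\ge t\}$ satisfies $\mu_I(x)\ge t/(4q^2)$.*

*Proof.* Apply Lemma 2.1 to $\Omega=X$, and denote the positions by $x^\nu$. By Lemma 3.1(i), we can choose the mesh so that

$$|\mu_I(x^\nu)-\mu_I(x)|\le2^{-k}/(4q)\tag{2}$$

for all $I\neq\emptyset$ and all nodes active at $(x,2^{-k})$. For a node of level $k$, let $J_\nu$ be the output of Lemma 3.2 for $x^\nu$ and $\eta=2^{-k}$. Put

$$a_\nu(x):=2^{-k}\omega_\nu(x,2^{-k}),\qquad\gamma_i(x):=\sup\{a_\nu(x)\mid i\in J_\nu\},$$

with $\sup\emptyset:=0$. Each level is finite and $a_\nu\le2^{-k}$. Hence $\gamma_i$ is continuous, and a positive supremum is attained.

If $a_\nu(x)\ge t>0$, then $J_\nu$ is contained in the set $I$ of (ii), and (2) gives $\mu_{J_\nu}(x)\ge2^{-k}/(4q)\ge t/(4q)$. If $I\ne\emptyset$, it is a union of at most $q$ such sets. The points attaining their margins dominate $x$ and lie in $S_I(x)$. Their mean proves (ii). It also shows that $\gamma_i(x)>0$ implies $i\in I(x)$.

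Conversely, let $2^{-k}\le\mu_{I(x)}(x)/2$. By (2), every node active at $(x,2^{-k})$ has $J_\nu\supset I(x)$. Therefore $\gamma_i(x)\ge2^{-k}/(2n+2)$ for $i\in I(x)$, which proves (i). For rational $x$, Lemma 3.1(iii) provides such a $k$ bounded by a polynomial. Only the levels up to $k+\log_2(2n+2)$ then matter, so $\gamma_i$ is exactly computable. □

## 4. Continuous Rounding to the Efficient Set

We now solve the Domination Problem on a slice with a known positive margin. An arbitrarily small change of the weights can move the maximizer of a weighted sum across a whole face of the slice. For this reason we use two approximations. Weights rounded by (T4) certify efficiency, and a much more accurate reference point selects the solution within its face.

Let $\Omega:=X\times[-G,G]^q\times[0,1]$, and let $\Omega'$ be the set of all $\xi=(x,v,\tau)\in\Omega$ with $\tau>0$.

THEOREM 4.1. *For each $I\ne\emptyset$ there is a continuous mapping $Y_I:\Omega'\to\mathbb R^q$ such that:*

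(i) *$Y_I(\xi)=f(y)$ for some $y\in E_f(S_I(x))$.*

(ii) *If $\mu_I(x,v)\ge\tau$, then $Y_I(\xi)_i\ge v_i+\tau/4$ for all $i\in I$.*

(iii) *Given $I$ and a rational $\xi$, a rational $y$ as in (i) can be found in polynomial time.*

*Proof.* Write $P:=S_I(x)$ and $g:=(f_i)_{i\in I}$. Let $B$ be the matrix with rows $c_i^T$, $i\in I$.

*Step 1: An auxiliary solution.* Put $M:=16qG^2/\tau^2$ and

$$\Phi(z):=\sum_{i\in I}\big[(G-z_i)_+^2+M(v_i+\tau-z_i)_+^2\big].$$

The function $\Phi\circ g$ is convex and differentiable. Let $y^*$ minimize it on $P$, and put

$$z^*:=g(y^*),\qquad\lambda_i^*:=G-z_i^*+M(v_i+\tau-z_i^*)_+\ge1.$$

Since $\nabla\Phi(z^*)=-2\lambda^*$, the first order condition shows that $y^*$ maximizes $\lambda^{*T}g$ on $P$. Hence, for $y\in P$,

$$\Phi(g(y))-\Phi(z^*)\ge-2\lambda^{*T}(g(y)-z^*)+\|g(y)-z^*\|^2\ge\|g(y)-z^*\|^2.\tag{3}$$

In particular, $z^*$ and $\lambda^*$ are determined by $\xi$. If $\mu_I(x,v)\ge\tau$, then $\Phi(z^*)\le4qG^2$, and so

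$$z_i^*\ge v_i+\tau/2,\qquad i\in I.\tag{4}$$

Let $\xi'\in\Omega'$ be rational with $\|\xi'-\xi\|\le\eta\le\tau/2$, where $\eta$ is rational. Solve the auxiliary problem for $\xi'$ up to the error $\eta$ by (T3). Let $z'$ be the resulting value of $g$, and let $\lambda'$ be given by the formula for $\lambda^*$ at $(z',\xi')$. Then

$$\|z'-z^*\|+\|\lambda'-\lambda^*\|\le K\tau^{-5}\sqrt\eta.\tag{5}$$

Indeed, $\Phi$ and the formula for $\lambda^*$ are $K\tau^{-3}$-Lipschitz in $(z,v,\tau)$ in the region concerned. By Lemma 3.1(i), the two optimal values differ by at most $K\tau^{-3}\eta$. Likewise, the computed point lies within $K\eta$ of a point of $P$ which is optimal for $\xi$ up to $K\tau^{-3}\eta$. Now (3) gives (5).

*Step 2: The two approximations.* Let $H>5$ be an integer of the form $2^{p(L)}$, to be fixed in Steps 4 and 5. The constants $K$ below do not depend on $H$. Put

$$T:=2^{q^2}H\,(4H/\tau^2)^q,\qquad p^*:=z^*+T\lambda^*.$$

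Apply Lemma 2.1 to $\Omega$, with the weights $\omega_\nu=\omega_\nu(\xi,\tau)$. For an active node of level $k$, the numbers $\log T$ and $\log(1/\tau)$ are bounded by a polynomial in $L+k$. By (5), with $\eta$ equal to a suitable mesh, we can therefore compute from the node alone rational vectors $z^\nu,\lambda^\nu$ such that

$$\|z^\nu-z^*\|+\|\lambda^\nu-\lambda^*\|\le T^{-2}$$

whenever $\nu$ is active. Apply (T4) to $\lambda^\nu$ with $\varepsilon=4^{-k}/H$, obtaining $a^\nu$ and $D_\nu$. For an active node, $\tau^2/(4H)<\varepsilon<4\tau^2/H$, and hence $D_\nu\le T/H$. Define

$$\lambda:=\sum_\nu\omega_\nu\frac{a^\nu}{D_\nu},\qquad p:=\sum_\nu\omega_\nu(z^\nu+T\lambda^\nu).$$

Both are continuous, exactly computable functions of $\xi$, and

$$\|\lambda-\lambda^*\|_\infty\le5\tau^2/H,\qquad\|p-p^*\|\le1/T\le\tau/H.\tag{6}$$

In particular, $\lambda>0$.

*Step 3: Definition of $Y_I$.* Let $\hat y$ maximize $\lambda^Tg$ on $P$, and put

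$$F:=\{u\in P\mid C_iu=C_i\hat y\text{ for }i\in I\}.$$

The difference $d$ of two maximizers satisfies $\sum_{i\in I}\lambda_iQ_i(d)=0$. Thus $F$ does not depend on the choice of $\hat y$ (cf. [13, Lemma 3.1]). On $F$ we have $g(u)=g(\hat y)+B(u-\hat y)$, so $g(F)$ is a polytope.

Let $y$ minimize $\|g(u)-p\|^2$ on $F$, and put $Y_I(\xi):=f(y)$. This is well defined, since $g(y)$ is the projection of $p$ onto $g(F)$ and $f_i(y)=f_i(x)$ for $i\notin I$. Two applications of (T2) give (iii).

*Step 4: Efficiency.* By (T1), the cone of feasible directions of $F$ at $y$ is generated by integral vectors $e$ with $\|Be\|_1\le K$. Put $w:=(p-g(y))/T$. Optimality of $y$ gives $w^TBe\le0$ for each generator.

By (6) and boundedness of $g$, we have $\|w-\lambda^*\|\le K/T$. For each active node, it follows that

$$\|a^\nu-D_\nu w\|_\infty\le1/H+D_\nu K/T\le K/H.$$

Thus $(a^\nu)^TBe\le K/H<1$ for $H$ large enough. The left side is an integer, so it is nonpositive. Averaging gives $\lambda^TBe\le0$.

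Consequently, $y$ maximizes the affine function $\lambda^Tg$ on $F$. Since $\hat y\in F$, it also maximizes $\lambda^Tg$ on $P$. As $\lambda>0$ and the remaining criteria are constant on $P$, (i) follows.

*Step 5: Domination.* By (1), (6) and the optimality of $y^*$ and $\hat y$,

$$\sum_{i\in I}Q_i(\hat y-y^*)\le\lambda^{*T}(z^*-g(\hat y))\le(\lambda^*-\lambda)^T(z^*-g(\hat y))\le K\tau^2/H.$$

Put $d:=y-y^*$ and $\delta:=\tau/\sqrt H$. Then $\|C_id\|\le K\delta$ for all $i$. Consider the following system in $e$:

$$C_ie=0\ \ (1\le i\le q),\qquad c_i^Te=0\ \ (i\notin I),\qquad\min\{0,Ad\}\le Ae\le\max\{0,Ad\}.$$

It is solved by $0$, and $d$ violates it by at most $K\delta$. By (T1), it has a solution $e$ with $\|d-e\|\le K\delta$.

Both $A(y^*+e)$ and $A(y-e)$ are at most $\max\{Ay,Ay^*\}\le b$. Hence $y^*+e\in P$ and $y-e\in F$. Moreover, $g(y^*+e)=z^*+Be$. Optimality of $y^*$ and of $y$ now gives

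$$(p^*-z^*)^TBe\le0,\qquad(g(y)-p)^TBe\le0.$$

The sum of these inequalities is $(Be+\zeta)^TBe\le0$, where

$$\zeta:=g(y)-g(y^*+e)+p^*-p,\qquad\|\zeta\|\le K\delta.$$

So $\|Be\|\le K\delta$, and $\|g(y)-z^*\|\le K\delta\le\tau/4$ for $H$ large enough. Together with (4), this proves (ii).

*Step 6: Continuity.* Let $\xi^j\to\xi$ in $\Omega'$. The corresponding $\lambda^j$, $p^j$ and $P^j$ converge to $\lambda$, $p$ and $P$. Thus every accumulation point of the $\hat y^j$ maximizes $\lambda^Tg$ on $P$, and $C_i\hat y^j\to C_i\hat y$. By (T1), $F^j\to F$ in the Hausdorff metric. Hence the polytopes $g(F^j)$ converge to $g(F)$, and the projections of $p^j$ onto them converge to $g(y)$. □

## 5. Exact Solution of the Domination Problem

Taking $I=I(x)$ in Theorem 4.1 already yields a rational efficient point dominating a given rational $x$. This point may jump when $I(x)$ changes. To prevent the jumps, we release the criteria in order of decreasing $\gamma_i(x)$ and raise the least outcome value at each stage.

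A composition of $q$ polynomial time mappings can produce numbers of exponential length. The intermediate stages therefore use the following substitute for $Y_I$, which lengthens denominators only additively.

LEMMA 5.1. *For each $I\neq\emptyset$ there is a continuous, exactly computable mapping $(\xi,h)\mapsto u=U_I(\xi,h)\in\mathbb R^q$, defined for $\xi\in\Omega'$ and $0\le h\le\tau$, such that $U_I(\xi,0)=Y_I(\xi)$ and:*

(i) *$u\le f(y)$ for some $y\in S_I(x)$, and $u_i=f_i(x)$ for $i\notin I$.*

(ii) *If $\mu_I(x,v)\ge2\tau$, then $u_i\ge v_i$ for $i\in I$.*

(iii) *For rational $\xi$ and rational $h>0$, $\operatorname{den}u$ divides $m\cdot\operatorname{den}(\xi,f(x))$ for a positive integer $m$ of encoding length polynomial in $L+\langle h\rangle$.*

*Proof.* For $h>0$, put $u_i:=f_i(x)$ if $i\notin I$, and

$$u_i:=\sum_\nu\omega_\nu(\xi,h)\,Y_I(\xi^\nu)_i-h/8,\qquad i\in I.$$

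Choose the mesh so that the active positions $\xi^\nu=(x^\nu,v^\nu,\tau^\nu)$ satisfy $\|\xi^\nu-\xi\|\le h/K$, with $K$ large enough for the estimates below. In particular, $\tau^\nu\ge\tau/2$. Continuity, including at $h=0$, follows from continuity of $Y_I$. For $h=0$, (i) and (ii) hold by Theorem 4.1, so let $h>0$.

By Lemma 3.1(i), for each active node there is $y^\nu\in S_I(x)$ with $f_i(y^\nu)\ge Y_I(\xi^\nu)_i-h/8$ for all $i$. The point $y:=\sum\omega_\nu y^\nu$ proves (i).

Under the hypothesis of (ii), the same lemma gives $\mu_I(x^\nu,v^\nu)\ge\tau^\nu$. Hence $Y_I(\xi^\nu)_i\ge v_i^\nu+\tau^\nu/4\ge v_i+\tau/8$ for $i\in I$, which proves (ii).

Finally, each active value $Y_I(\xi^\nu)$ has encoding length polynomial in $L+\langle h\rangle$, independently of $\langle\xi\rangle$. So (iii) follows from Lemma 2.1(iii). □

ALGORITHM 5.1. Let $X$ be bounded and $x\in X$.

*Step 0:* Arrange the values $\gamma_i(x)$ as $t_1\ge\dots\ge t_q$, and put $t_{q+1}:=0$. Let $I_l$ consist of the indices in the first $l$ places, and let $r$ be the number of positive values. Put $\tau_l:=t_l^2/(8q^2)$ and $v^0:=f(x)$.

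*Step $l$, for $l=1,\dots,r$:* Put $\theta_l:=t_{l+1}/t_l$ and

$$u^l:=U_{I_l}\big((x,v^{l-1},\tau_l),\tau_{l+1}\big),\qquad v^l:=\theta_lv^{l-1}+(1-\theta_l)u^l.$$

*Output:* If $r=0$, put $y:=x$. Otherwise $v^r=Y_{I_r}(x,v^{r-1},\tau_r)$, and we take $y$ with $f(y)=v^r$ from Theorem 4.1. Return the projection $R(x)$ of $x$ onto $S_\emptyset(y)$.

For irrational $x$, these formulas serve as the definition of $R(x)$.

THEOREM 5.1. *Let $X$ be a rational polytope. Algorithm 5.1 defines a continuous, exactly computable mapping $R:X\to E_f(X)$ such that $f(R(x))\ge f(x)$ on $X$ and $R(x)=x$ on $E_f(X)$.*

*Proof.* We first show by induction that

$$v^l\ge v^{l-1},\qquad v_i^l=f_i(x)\ \ (i\notin I_l),\qquad v^l\in[-G,G]^q.\tag{7}$$

If $\theta_l=1$, the step changes nothing. Otherwise $I_l=\{i\mid\gamma_i(x)\ge t_l\}$. The vector $v^{l-1}$ is a convex combination of $f(x),u^1,\dots,u^{l-1}$, in which $f(x)$ has the coefficient

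$$\theta_1\cdots\theta_{l-1}=t_l/t_1\ge t_l.$$

Since the slices increase, Lemma 5.1(i) gives $\mu_{I_l}(x,u^j)\ge0$ for $j<l$. Concavity of the margin and Proposition 3.1(ii) yield

$$\mu_{I_l}(x,v^{l-1})\ge t_l\,\mu_{I_l}(x)\ge t_l^2/(4q^2)=2\tau_l.$$

Now (7) follows from Lemma 5.1(i) and (ii). As steps with $\theta_l=1$ have no effect, the $v^l$ do not depend on the order chosen among equal values.

*Efficiency.* By (7), $y$ dominates $x$. Moreover, $y$ is efficient in $S_{I(x)}(x)$. Any point dominating $y$ also dominates $x$, so it lies in this slice by Lemma 3.1(ii). Therefore $y\in E_f(X)$.

The same lemma, applied to $y$, gives $S_\emptyset(y)=X\cap f^{-1}(v^r)$. Hence $R(x)$ is well defined, is efficient and dominates $x$. If $x$ is efficient, then $r=0$ and $R(x)=x$.

*Continuity.* Let $x^j\to x$. It suffices to find a subsequence along which $R(x^j)\to R(x)$. We may assume that one ordering of the indices serves all $x^j$, and hence also $x$. We may also assume that the points $y^j$ of the output step converge to some $y'\in X$.

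Let $r$ and $y$ belong to $x$. For large $j$, at least $r$ steps are performed at $x^j$. By continuity of the $\gamma_i$ and of $U_I$, including at $h=0$, induction gives $v^l(x^j)\to v^l(x)$ for $l\le r$. Any further steps at $x^j$ only raise the outcome, by (7). Thus

$$f(y')=\lim f(y^j)\ge\lim v^r(x^j)=f(y).$$

As $y$ is efficient, $y'\in S_\emptyset(y)$. By Lemma 3.1(i), the polytopes $S_\emptyset(y^j)$ converge to $S_\emptyset(y')=S_\emptyset(y)$. The projections $R(x^j)$ therefore converge to $R(x)$.

*Running time.* For rational $x$, all $t_l,\tau_l,\theta_l$ are computed directly from $x$ in polynomial time. Put $\Delta_l:=\operatorname{den}(x,f(x),\tau_1,\dots,\tau_q,v^l)$. For $1\le l<r$, Lemma 5.1(iii) shows that $\Delta_l$ divides $\Delta_{l-1}m_l\operatorname{den}\theta_l$, where $\langle m_l\rangle$ is bounded by a polynomial in $L+\langle x\rangle$ which does not depend on $l$.

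Since $r\le q$ and $\|v^l\|_\infty\le G$, the inputs of all steps have polynomial length. So each step, and the final projection, takes polynomial time. □

To remove the boundedness assumption, consider the cone

$$\mathcal C:=\{e\mid Ae\le0,\ C_ie=0,\ c_i^Te\ge0\text{ for all }i\}.$$

LEMMA 5.2. *Let $X$ be a polyhedron, and assume $c_i^Te=0$ for all $e\in\mathcal C$ and all $i$. If $y$ dominates $x$, there is $y'\in X$ with $f(y')=f(y)$ and $\|y'-x\|\le K(1+\|x\|_\infty)^2$.*

*Proof.* Put $\rho:=1+\|x\|_\infty$, $d:=y-x$ and $\sigma:=\sum_iQ_i(y)$. Domination means that $c_i^Td\ge Q_i(y)-Q_i(x)$ for all $i$. In particular, $c_i^Td\ge-K\rho^2$. Also $Ad\le b-Ax$ and $\|C_id\|\le K(\rho+\sqrt\sigma)$.

By (T1), $d$ lies within $K(\rho^2+\sqrt\sigma)$ of $\mathcal C$. The assumption then gives $|c_i^Td|\le K(\rho^2+\sqrt\sigma)$. Summing the domination inequalities, we obtain $\sigma\le K(\rho^2+\sqrt\sigma)$, so $\sigma\le K\rho^2$.

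Thus $x$ violates the system defining $S_\emptyset(y)$ by at most $K\rho^2$, and (T1) provides $y'$. □

THEOREM 5.2. *Let $X$ be a nonempty rational polyhedron, and let $f_1,\dots,f_q$ be concave quadratic with rational coefficients. One can decide in polynomial time whether $E_f(X)$ is empty. If it is not, there is a continuous, exactly computable mapping $R:X\to E_f(X)$ with*

$$f(R(x))\ge f(x)\quad(x\in X),\qquad R(x)=x\quad(x\in E_f(X)).$$

*Proof.* The assumption of Lemma 5.2 is tested by linear programming. If it fails, some $e\in\mathcal C$ improves every feasible point, and $E_f(X)=\emptyset$. If it holds, we construct $R$, which also shows that $E_f(X)\ne\emptyset$.

For $j\ge0$, put $X_j:=X\cap[-K4^j,K4^j]^n$. Choose $K$ so that $X_j$ is nonempty and contains the points $x,y'$ of Lemma 5.2 whenever $1+\|x\|_\infty\le2^{j+1}$. For such $x$, a point which dominates $x$ and is efficient in some $X_{j'}$, $j'\ge j$, is efficient in $X$. Indeed, any better outcome in $X$ would also be attained in $X_j$.

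Let $R_j$ be the mapping of Theorem 5.1 for $X_j$. Write $1+\|x\|_\infty=2^j(1+s)$ with $s\in[0,1]$, and put

$$R(x):=R_{j+1}\big((1-s)R_j(x)+sx\big).$$

This point dominates $x$ and is efficient in $X$. It equals $x$ if $x$ is efficient. For $s=1$ it is $R_{j+1}(x)$. For $s=0$ it is $R_j(x)$, because $R_j(x)$ is already efficient. So the formulas for consecutive $j$ agree, and $R$ is continuous.

An evaluation calls Algorithm 5.1 twice, on polytopes of encoding length polynomial in $L+\langle x\rangle$. □

## 6. Application to Benson's Method

Theorem 5.2 supplies exact efficient compromise arcs for the single parametric method discussed in [13]. The number of DMs is not restricted to two.

COROLLARY 6.1. *Let the data be rational, and let $x^0,\dots,x^s\in E_f(X)$. For $t_j\ge0$ with $\sum t_j=1$, put $x(t):=R(\sum_jt_jx^j)$. Then:*

(i) *$x(t)$ is efficient, $f(x(t))\ge\sum_jt_jf(x^j)$, and $x(t)=x^j$ if $t_j=1$.*

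(ii) *$x(t)$ is a continuous, exactly computable function of $(t,x^0,\dots,x^s)$.*

*Moreover, the rational efficient points are dense in $E_f(X)$.*

*Proof.* Assertions (i) and (ii) follow from Theorem 5.2 and concavity. For the last assertion, apply $R$ to rational points of $X$ converging to a given efficient point. □

The point $R(x)$ is not chosen according to weights supplied by the DM. Such weights can nevertheless be respected to any accuracy, while efficiency and domination remain exact.

COROLLARY 6.2. *Let the data be rational and $X$ be bounded. Given rational $x\in X$, $\lambda>0$ and $\varepsilon>0$, one can find, in time polynomial in $L+\langle x,\lambda,\varepsilon\rangle$, a rational efficient point which dominates $x$ and is optimal up to $\varepsilon$ for Benson's problem*

$$\max\{\lambda^Tf(y)\mid y\in X,\ f(y)\ge f(x)\}.$$

*Proof.* If $I:=I(x)$ is empty, return $x$. Otherwise put

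$$\mu:=\frac{\min_{i\in I}\gamma_i(x)}{4q^2},\qquad\Lambda:=2G\|\lambda\|_1,\qquad s:=\min\Big\{1,\frac{\varepsilon}{2\Lambda}\Big\}.$$

By (T3), find $y\in S_I(x)$ which maximizes, up to $\varepsilon/2$, the concave function

$$\psi(u):=\lambda^Tf(u)-\frac{\Lambda+\varepsilon}{s\mu}\max_{i\in I}\,(f_i(x)+s\mu-f_i(u))_+.$$

Let $\beta$ be the optimal value of Benson's problem. Form the convex combination of an optimal point and a point attaining $\mu_I(x)\ge\mu$, with coefficients $1-s$ and $s$. The result $\bar y\in S_I(x)$ incurs no penalty, and $\psi(\bar y)\ge\beta-\varepsilon/2$.

Any $u\in S_I(x)$ which does not dominate $x$ has $\psi(u)<\psi(\bar y)-\varepsilon$. Hence $y$ dominates $x$, and $\lambda^Tf(y)\ge\psi(y)\ge\beta-\varepsilon$. Return $R(y)$. □

## 7. Limits of Exactness and Stability

We close with three limitations. The first is that Benson's own arcs are not rational in general.

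EXAMPLE 7.1. Let $p_i=a_i^2+b_i^2$, $i=1,\dots,n$, be distinct primes, with integers $a_i>b_i>0$. Let $N\ge\max(a_i+b_i)$. On $X=[0,N]^n$, take the criteria $-x_1^2,\dots,-x_n^2$ and $\sum x_i$. Every feasible point is efficient.

Choose the endpoints $x_i^0=a_i-b_i$ and $x_i^1=a_i+b_i$, and the weights $(1,\dots,1,2N)$. At $t=1/2$, Benson's problem has the constraints $x_i^2\le p_i$ and $\sum x_i\ge\sum a_i$. Its objective is strictly increasing in each variable, so its only solution is $x_i=\sqrt{p_i}$. The last criterion takes the value $\sum\sqrt{p_i}$, which has degree $2^n$ over $\mathbb Q$.

Secondly, the rational feasible point in Theorem 5.2 cannot be replaced by a rational least outcome value which is merely attainable. For related irrationality phenomena, see [5].

EXAMPLE 7.2. On $X=[0,2]^2$, let

$$f(x)=\big(x_2-x_1^2,\ \ 2x_1-x_2^2,\ \ 2x_1+x_2-(x_1-x_2)^2\big)^T.$$

With $\vartheta:=\sqrt[3]2$ and $x^*:=(\vartheta,\vartheta^2)^T$, we have $f(x^*)=v:=(0,0,4)^T$. For the positive weights $\lambda=(\vartheta^2-\vartheta/2,\ 1-\vartheta/2,\ \vartheta/2)^T$, the function $\lambda^Tf$ is strictly concave and stationary at $x^*$. Hence the irrational point $x^*$ is the only solution of $f(x)\ge v$.

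Finally, no rule for choosing dominating efficient points has a Hölder exponent which is independent of the problem size. Svaiter [20] showed that one particular rule for improvement, the steepest descent direction, is not Lipschitz. The next theorem covers every rule which reaches the efficient set. It uses repeated squaring, as is customary for error bounds (cf. [21]).

THEOREM 7.1. *For each $k\ge1$ there is a rational QMP on a box, with $2k+1$ variables and $3k+2$ criteria, such that no mapping $R:X\to E_f(X)$ with $f\circ R\ge f$ is Hölder continuous with an exponent greater than $2^{-k}$.*

*Proof.* Take the variables $y_0,\dots,y_k\in[-1,1]$ and $a_1,\dots,a_k\in[0,1]$. The criteria are $a_1,\dots,a_k$, $-\sum a_l$, $-y_0^2$ and

$$g_l:=-y_{l-1}-(y_l-a_l)^2,\qquad h_l:=3y_{l-1}-(y_l+a_l)^2,\qquad l=1,\dots,k.$$

Because of the first $k+1$ criteria, domination leaves $a$ unchanged. For $t\in(0,1)$, put $a_l:=t^{2^{k-l}}$, and use this formula also to define a number $a_0$. Let $x$ have these values of $a$ and $y=0$. Let $x'$ differ from $x$ only by $y_0=-a_0$.

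A point dominating $x$ has $y_0=0$. The sums $g_l+h_l$ then force $y_1=\dots=y_k=0$ in turn. So $R(x)=x$.

Let $d_0,\dots,d_k$ be the $y$-coordinates of $R(x')-x'$. Suppose that $d_l<a_l/2$ for all $l=0,\dots,k$. The direction in $y$ given by $e_0=1$, $e_l=e_{l-1}/a_l$ is then feasible at $R(x')$. Along it, $-y_0^2$ has a positive derivative, and both $g_l$ and $h_l$ have the derivative $e_{l-1}(1-2d_l/a_l)>0$. This contradicts efficiency. Hence $d_l/a_l\ge1/2$ for some $l$.

Domination in $g_l$ gives $d_{l-1}\le2a_ld_l$. Since $a_{l-1}=a_l^2$, this reads $d_l/a_l\ge\frac12\,d_{l-1}/a_{l-1}$. It follows that $d_k\ge2^{-k-1}t$, and therefore

$$\|R(x')-R(x)\|\ge2^{-k-1}\|x'-x\|^{2^{-k}}.$$

Letting $t\to0$ proves the theorem. □
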